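# Speed limits for giants: sharp rates of energy injection for an acrobot with bounded hip torque and hip range

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast energy can be injected into the frictionless acrobot with equal links and equal point masses, when the hip torque is bounded and the hip angle stays in $[-Q,Q]$, $Q<\pi$. For every regular virtual nonholonomic constraint of the form $q_a=f(q_u,p_u)$ that respects these limits, the energy on the constraint manifold is $O(t^{2/3})$. General controllers can do better, but only if $Q$ reaches a critical value $Q^\star$, numerically about $134.7^\circ$. The time needed to go from rest to energy $R$ is at least of order $R^{1/2}+\max\{Q^\star-Q,0\}^2R^{3/2}$. If the torque bound exceeds the torque needed to hold the legs straight, both estimates are sharp, the second uniformly for $Q$ bounded away from zero.

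## I. Introduction

A gymnast circling a frictionless bar receives no torque from it. To speed up, the gymnast must change shape so that gravity helps more on the way down than it hinders on the way up. As the rotation gets faster, centrifugal force pulls the body straight, and changing shape takes more strength. This manoeuvre, the giant, is commonly modelled by the acrobot, a two-link pendulum with a motor at the hip only.

Moran-MacDonald, Maggiore and Wang [1] generate giants with a virtual nonholonomic constraint (VNHC). They seek a relation $q_a=f(q_u,p_u)$ that gives the hip angle in terms of the torso angle and the angular momentum about the bar. We call such constraints *explicit*. Their choice is

$$q_a=\bar q_a\arctan(Ip_u),\tag{1}$$

which keeps the hip within a prescribed range smaller than $\pi$. They prove that, for small $I>0$, it injects energy on compact ranges of oscillations and, under an integral condition, of rotations. They also observe that their technique places no ceiling on the energy. We ask how fast the energy can grow with a motor of finite strength, first for the best explicit VNHC and then for the best controller of any kind.

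**Contributions of this article:** We answer both questions, up to constant factors, for the frictionless equal-link model of [1]. Theorem 1 treats explicit VNHCs and Theorem 2 treats arbitrary controllers. The table summarizes the results. Its last three rates are upper limits for every torque bound. They are attained when the bound exceeds $mgl/5$, where $m$ and $l$ are the mass and length of a link.

| Controller | Hip range | Torque | Energy growth |
|---|---|---|---|
| Constraint (1), at high speed | $Q<\pi$ | unbounded | $t^{1/2}$ |
| Best regular explicit VNHC | any $Q<\pi$ | bounded | $t^{2/3}$ |
| Best controller | $Q<Q^\star$ | bounded | $t^{2/3}$ |
| Best controller | $Q^\star\le Q<\pi$ | bounded | $t^{2}$ |

The threshold comes from a resonance. At high speed the legs oscillate almost freely in the centrifugal field, and at amplitude $Q^\star$ they complete one oscillation per revolution. Explicit VNHCs cannot use this resonance. Free oscillations of amplitude above $\pi/3$ make the torso reverse direction, and we show that an explicit VNHC with bounded torque cannot contain such motions at high speed.

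**Related literature:** Constraints that depend on the unactuated momentum go back to Griffin and Grizzle [2]. Later work treats the geometry and stabilization of nonlinear VNHCs [3], and the stabilization of acrobot oscillations by switching among holonomic constraints [4].

Optimal pumping has been studied for the variable-length pendulum [5], [6] and for linkage models of a swing [7], [8]. Ovseevich [9] finds minimum-time asymptotics for a pendulum driven at its pivot. There the power balance gives a lower bound of order $R^{1/2}$ on the time. The same argument applies to the acrobot, and we know of no stronger earlier bound for our problem.

Sachtler et al. [10], [11] swing up weakly actuated double pendulums along nonlinear normal modes. Our fast controller shares their idea of following a free motion. Their work concerns energies up to that of the upright position, with motors at both joints.

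**Paper organization:** Section II states the problem. Section III develops a normal form for fast rotations. Section IV states the main results, Section V proves them, and Section VI concludes.

**Notation:** We write $u_+=\max\{u,0\}$. The letters $c,C$ denote positive constants that may change from line to line, and $u\asymp v$ means $cv\le u\le Cv$. The derivative of a function $F$ along a vector field $X$ is $XF$. We often use the following fact, obtained by integrating with respect to $\theta$.

**(F)** If a $C^1$ angle satisfies $c\omega\le|\dot\theta|\le C\omega$ on a time interval of length one, and $c\omega\ge\pi$, then the integrals of $\cos^2\theta$ and $\sin^2\theta$ over that interval are at least $c/(4C)$.

## II. Problem Formulation

Both links have length $l$ and carry a point mass $m$ at the tip. We measure time in units of $\sqrt{l/g}$, and energy and torque in units of $mgl$. With $q=(q_u,q_a)$, the kinetic energy is $K=\frac12\dot q^{\mathsf T}M\dot q$ and the potential energy is $V$, where

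$$M=\begin{bmatrix}3+2\cos q_a&1+\cos q_a\\1+\cos q_a&1\end{bmatrix},\qquad V=3-2\cos q_u-\cos(q_u+q_a).\tag{2}$$

The torque $\tau$ acts on $q_a$. The momentum $p_u=\partial K/\partial\dot q_u$ and the energy $E=K+V$ satisfy

$$\dot p_u=-2\sin q_u-\sin(q_u+q_a),\qquad \dot E=\tau\dot q_a.\tag{3}$$

Note that $0\le V\le6$ and $|\dot p_u|\le3$. The reflection $(q,\dot q,\tau)\mapsto-(q,\dot q,\tau)$ maps motions to motions.

**Definition 1.** Fix $\bar\tau>0$ and $Q\in(0,\pi)$. A motion is *admissible* if its torque is measurable, $|\tau|\le\bar\tau$, and $|q_a|\le Q$. We let $T(R,Q)$ be the infimum of the durations of admissible motions from the rest state $q=\dot q=0$ to the set $\{E=R\}$.

The motor alone must keep the hip in range. There is no mechanical stop.

**Definition 2.** An *explicit VNHC* is a relation $q_a=f(q_u,p_u)$ with $f\in C^2(\mathbb S^1\times\mathbb R)$. Its *constraint manifold* $\Gamma$ is the set of states where $q_a-f$ and its time derivative vanish. It is *regular* if

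$$r:=1+\frac{1+\cos f}{3+2\cos f}\,\frac{\partial f}{\partial q_u}$$

does not vanish on $\Gamma$. A unique torque $\tau_f$ on $\Gamma$ then makes $\Gamma$ invariant. The VNHC is *admissible* if it is regular, $|f|\le Q$, and $|\tau_f|\le\bar\tau$.

This is the notion of regularity in [1], whose decoupling matrix is a positive multiple of $r$. We seek the fastest growth of $E$ under an admissible explicit VNHC, and the order of magnitude of $T(R,Q)$.

## III. Preliminaries on Fast Rotations

### A. A Normal Form

From now on we abbreviate $a=q_a$ and $p=p_u$. Set

$$J=3+2\cos a,\qquad D=2-\cos^2a,\qquad \mu=D/J\ge1/5,$$

$$\beta(a)=\int_0^a\frac{1+\cos s}{3+2\cos s}\,ds,\qquad \phi=q_u+\beta(a).$$

Completing the square in (2) gives

$$K=\frac{p^2}{2J}+\frac{\mu\dot a^2}{2},\qquad V=3-\operatorname{Re}Z,\qquad Z=e^{i\phi}z(a),\tag{4}$$

where $z(a)=e^{-i\beta(a)}(2+e^{ia})$. Let $V_\phi=\operatorname{Im}Z$ and $V_a$ be the partial derivatives of $V$ in the coordinates $(\phi,a)$. The equations of motion are

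$$\dot\phi=\frac pJ,\qquad \dot p=-V_\phi,\qquad \mu\ddot a+\frac{\mu'}2\dot a^2+\frac{p^2\sin a}{J^2}+V_a=\tau.\tag{5}$$

We have $z(0)=3$, $z'(0)=-i/5$ and $z(-a)=\overline{z(a)}$. In particular, holding the legs straight takes the torque $V_a(\phi,0)=-\frac15\sin\phi$. Writing $z=|z|e^{-i\alpha}$ with $\alpha(0)=0$, we find

$$\alpha'(a)=\frac{2+\cos a}{(3+2\cos a)(5+4\cos a)}\in(0,1].\tag{6}$$

For $K>0$ and $|a|<\pi$, define

$$\rho=\frac{p^2}{2K},\qquad \kappa=\frac{5-\rho}4,\qquad \xi=\sin\frac a2,\qquad \eta=\dot a\sqrt{\frac D{8K}}.\tag{7}$$

Then $J=5-4\xi^2$, and (4) gives $\kappa=\xi^2+\eta^2$. For $\kappa>0$ we write $(\xi,\eta)=\sqrt\kappa\,(\sin\psi,\cos\psi)$. Without gravity and torque, $\kappa$ is constant, and for $\kappa<1$ the legs oscillate with amplitude $2\arcsin\sqrt\kappa$.

Let $x=(\phi,\xi,\eta)$. On the region $\{\kappa<1,\ p>0\}$, the pair $(x,p)$ is a smooth coordinate system, with $a=2\arcsin\xi$ and $\dot a=2p\eta/\sqrt{\rho D}$.

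**Lemma 1.** *On this region,*

$$\dot x=pX(x)+\frac{\tau-\tau_0(x)}p\,Y(x),\qquad \dot p=-V_\phi(x),\tag{8}$$

*where $X=J^{-1}\partial_\phi+\Lambda(\eta\partial_\xi-\xi\partial_\eta)$, $Y=B\partial_\eta$, and*

$$\Lambda=\sqrt{\frac{1-\xi^2}{\rho D}},\qquad B=\frac{\rho^{3/2}}{2\sqrt D},\qquad \tau_0=V_a-\frac{2\eta}J\sqrt{\frac D\rho}\,V_\phi.$$

*In particular,*

$$\dot\kappa=\frac{2B\eta(\tau-\tau_0)}p,\qquad \dot\psi=p\Lambda-\frac{B\xi(\tau-\tau_0)}{p\kappa}.\tag{9}$$

*Proof.* The equations for $\phi$, $\xi$ and $p$ are immediate. Using $\dot K=(\tau-V_a)\dot a-pV_\phi/J$ and $J-\rho=4\eta^2$, we get

$$\dot\rho=\frac{2\rho}p\Big(\dot p-\frac{\rho\dot K}p\Big)=-\frac{2\rho}p\Big(\frac{4\eta^2V_\phi}J+2\eta\sqrt{\frac\rho D}\,(\tau-V_a)\Big).$$

This is the formula for $\dot\kappa$. The equation for $\eta$ follows from $\kappa=\xi^2+\eta^2$ where $\eta\ne0$, and elsewhere by continuity of the vector field. Finally, $\dot\psi=(\eta\dot\xi-\xi\dot\eta)/\kappa$. ∎

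At high energy, a bound on the hip angle becomes a bound on $\kappa$.

**Lemma 2.** *There is $C$, depending only on $\bar\tau$, such that every admissible motion of duration at least one satisfies*

$$\kappa\le\sin^2(Q/2)+CK^{-1/2}\quad\text{whenever }K\ge C.$$

*Proof.* We have $|\dot K|\le C\sqrt K$, $|\dot p|\le3$ and $p^2\le10K$. Hence $|\dot\kappa|\le CK^{-1/2}$. Take a unit interval containing the given time. On it, $\sqrt K$ changes by $O(1)$ and $\kappa$ changes by $O(K^{-1/2})$. By the mean value theorem, $|\dot a|\le2\pi$ at some time in the interval. At that time $\kappa=\xi^2+\eta^2\le\sin^2(Q/2)+O(1/K)$. ∎

### B. The Resonant Amplitude

The flow $\Phi_s$ of $X$ preserves $\kappa$ and advances $\psi$ at the rate $\Lambda$. Define the smooth functions

$$S(\kappa)=\int_0^{2\pi}\frac{d\psi}\Lambda,\qquad \Theta(\kappa)=\int_0^{2\pi}\frac{d\psi}{J\Lambda},\qquad 0\le\kappa<1.\tag{10}$$

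Then $\Phi_S(\phi,\xi,\eta)=(\phi+\Theta,\xi,\eta)$. Thus $\Theta$ is the angle through which the body turns during one oscillation of the legs. For a function $F(x)$, put

$$\mathcal IF(x)=\int_0^{S(\kappa)}F(\Phi_s(x))\,ds.$$

**Lemma 3.** *We have $\Theta'>0$ on $[0,1)$, and there is a unique $\kappa^\star$ with $\Theta(\kappa^\star)=2\pi$. The angle*

$$Q^\star:=2\arcsin\sqrt{\kappa^\star}$$

*lies in $(2\pi/3,5\pi/6)$. At the point $x^\star=(0,0,\sqrt{\kappa^\star})$,*

$$\operatorname{Re}\mathcal IZ(x^\star)>0.\tag{11}$$

*Proof.* Put $y=\xi^2$ and $w(y)=D/(1-y)=4y+1/(1-y)$. The substitution $\tan\chi=\sqrt{\rho/5}\,\tan\psi$ has $d\chi=\sqrt{5\rho}\,d\psi/J$, and it gives

$$\Theta=\frac1{\sqrt5}\int_0^{2\pi}\sqrt{w(y)}\,d\chi,\qquad y=\frac{5\kappa\sin^2\chi}{5-4\kappa\cos^2\chi}.$$

Since $w'>0$ and $\partial y/\partial\kappa>0$ for almost all $\chi$, we have $\Theta'>0$.

The means of $1/J$ and $1/(1-y)$ over $\psi$ are $(5\rho)^{-1/2}$ and $(1-\kappa)^{-1/2}$. Since $w/J=-1+1/J+1/(1-y)$, the Cauchy–Schwarz inequality gives

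$$\Big(\frac\Theta{2\pi}\Big)^2\le\frac{1+\sqrt{5\rho}\,\big((1-\kappa)^{-1/2}-1\big)}5.$$

At amplitude $2\pi/3$, where $\kappa=3/4$, the right side is $(1+\sqrt{10})/5<1$.

In the other direction, $w-(1+2y)^2=y(1-2y)^2/(1-y)\ge0$, so $\sqrt w\ge(7-J)/2$. Therefore $\Theta/\pi\ge7/\sqrt5-\sqrt\rho$. At amplitude $5\pi/6$, where $\rho=3-\sqrt3$, this exceeds $3.13-1.13=2$. The claims about $\kappa^\star$ and $Q^\star$ follow.

Parameterize the orbit of $x^\star$ by $\phi$, so that $ds=J\,d\phi$. Because $J\Lambda$ is $\pi$-periodic in $\psi$, we have $0<a(\phi)<\pi$ on $(0,\pi)$ and $a(\phi+\pi)=-a(\phi)$. Hence

$$\operatorname{Re}\mathcal IZ(x^\star)=\operatorname{Re}\int_0^\pi J\,(z-\bar z)\,e^{i\phi}\,d\phi=2\int_0^\pi J|z|\sin\alpha\,\sin\phi\,d\phi.$$

By (6), $0<\alpha\le a<\pi$ in this integral, so it is positive. ∎

Numerical quadrature gives $Q^\star\approx134.7^\circ$. The proofs do not use this value.

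### C. An Almost Conserved Momentum

Let $\delta=\kappa^\star-\kappa$ and $\nu=\delta p$. The quantity $\nu$ is comparable to the difference between the leg frequency and the rotation frequency. We work on the compact set $\mathcal X=\{x:\kappa\le\kappa^\star\}$.

A *harmonic of order $n$* is a smooth function $F=e^{in\phi}F_n(\xi,\eta)$. For such a function, $\mathcal IF$ is also a harmonic of order $n$, and

$$X\mathcal IF=F\circ\Phi_S-F=(e^{in\Theta}-1)F.\tag{12}$$

We call a function *even* or *odd* according to its behaviour under $\iota(\phi,\xi,\eta)=(-\phi,-\xi,\eta)$. This map reverses $X$ and preserves $Y$. The functions $V_\phi$ and $\tau_0$ are odd, and each is a sum of harmonics of orders $\pm1$.

For $\delta>0$ and any smooth $U(x)$, Lemma 1 gives

$$\dot\nu=-\delta V_\phi-2B\eta(\tau-\tau_0),\tag{13}$$

$$\frac d{dt}\frac U\nu=\frac{XU}\delta+\frac{(\tau-\tau_0)(\delta\,YU+2B\eta U)+\delta UV_\phi}{\nu^2}.\tag{14}$$

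**Lemma 4.** *There is a smooth, real, even function $G$ on $\mathcal X$, a sum of harmonics of orders $\pm1$, such that $G(x^\star)>0$ and $P:=p+G/\nu$ satisfies*

$$\nu^2\dot P=(\tau-\tau_0)\,b+\delta GV_\phi,\qquad b:=\delta\,YG+2B\eta G.\tag{15}$$

*Consequently, whenever $\kappa<\kappa^\star$, $p>0$ and $|\tau|\le\bar\tau$,*

$$|P-p|\le C/\nu,\qquad |\dot P|\le C/\nu^2,\tag{16}$$

*with $C$ depending only on $\bar\tau$.*

*Proof.* By Lemma 3, the only zero of $e^{i\Theta}-1$ on $[0,\kappa^\star]$ is a simple zero at $\kappa^\star$. Thus $\delta/(e^{i\Theta}-1)$ is smooth on that interval, with value $i/\Theta'(\kappa^\star)$ at $\kappa^\star$. Define

$$G=\operatorname{Im}\Big[\frac\delta{e^{i\Theta}-1}\,\mathcal IZ\Big].$$

Then $G(x^\star)>0$ by (11), and $XG=\delta V_\phi$ by (12). Taking $U=G$ in (14) proves (15). Compactness of $\mathcal X$ gives (16).

Since $\iota$ reverses $X$ and $V_\phi$ is odd, $X(G-G\circ\iota)=0$. A harmonic of order $\pm1$ that is constant along $X$ satisfies $F=e^{\pm i\Theta}F$, so it vanishes for $\kappa<\kappa^\star$. Hence $G$ is even. ∎

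**Comparison with existing literature:** The angle $\phi$ is the usual normal-form coordinate of the acrobot [12], and Formalskii uses it to study optimal swinging [7]. The integrability of the weightless double pendulum is classical [13], and $\rho$ is the square of its Clairaut constant. The corrector $G/\nu$ is one step of classical perturbation theory [14]. What our problem requires in addition is Lemma 3, together with estimates that hold for every bounded input, uniformly up to the resonance.

## IV. Rates of Energy Injection

### A. Explicit VNHCs

We first record how the constraint of [1] performs at high speed.

**Proposition 1.** *Let $I>0$ and $0<\bar q_a<2$. Every motion on the constraint manifold of (1) with $|p(0)|$ large enough satisfies $E(t)\asymp t^{1/2}$ and $|\tau(t)|\asymp E(t)$ as $t\to\infty$.*

*Proof.* Write (1) as $a=f(p)$, and put $\theta=\phi-\alpha(a)$. By (5), $\dot p=-|z|\sin\theta$ and $\dot\theta=p/J-\alpha'f'\dot p$. Hence

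$$W=\int_0^p\frac{s\,ds}{J(f(s))\,|z(f(s))|}-\cos\theta\qquad\text{satisfies}\qquad \dot W=|z|\,\alpha'f'\sin^2\theta\ge0.$$

For large $|p|$ we have $W\asymp E\asymp p^2$, $f'\asymp p^{-2}$ and $|\dot\theta|\asymp|p|$. So $|p|$ stays large and $\frac d{dt}W^2\asymp\sin^2\theta$. By (F), $W^2\asymp t$.

Both $\dot a$ and $\ddot a$ are bounded, so (5) gives $\tau=p^2\sin a/J^2+O(1)$. Since $|a|\to\bar q_a\pi/2\in(0,\pi)$, we get $|\tau|\asymp E$. ∎

The first theorem shows how much a different choice of $f$ can achieve with bounded torque. It assumes no bounds on the derivatives of $f$.

**Theorem 1 (speed limit for explicit VNHCs).** *Let $Q\in(0,\pi)$ and $\bar\tau>0$.*

*(a) For every admissible explicit VNHC there is $C$ such that all motions on $\Gamma$ satisfy*

$$E(t)\le C\big(1+E(0)+t^{2/3}\big),\qquad t\ge0.$$

*Moreover, $\limsup_{|p_u|\to\infty}\max_{q_u}|f(q_u,p_u)|\le\pi/3$.*

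*(b) If $\bar\tau>1/5$ and $\varepsilon>0$ is small enough, then*

$$q_a=\varepsilon\,\frac{p_u\cos q_u}{(1+p_u^2)^{3/2}}\tag{17}$$

*is admissible. Apart from two equilibria and two orbits converging to the upright one, every motion on its constraint manifold satisfies $E(t)\asymp t^{2/3}$ as $t\to\infty$.*

*Proof.* See Section V-A.

### B. Arbitrary Controllers

**Theorem 2 (hip-range threshold).**

*(a) For each $\bar\tau>0$ there is $c>0$ such that, for all $R\ge1$ and $Q\in(0,\pi)$,*

$$T(R,Q)\ge c\,\big(R^{1/2}+(Q^\star-Q)_+^2\,R^{3/2}\big).$$

*(b) For each $\bar\tau>1/5$ and $Q_0\in(0,\pi)$ there is $C$ such that, for all $R\ge1$ and $Q\in[Q_0,\pi)$,*

$$T(R,Q)\le C\,\big(R^{1/2}+(Q^\star-Q)_+^2\,R^{3/2}\big).$$

*For each $Q$, a single admissible motion meets this bound for all $R\ge1$.*

*Proof.* See Section V-B.

**Remark 1.** Suppose $\bar\tau>1/5$. For fixed $Q<Q^\star$, the constraint (17) has the best growth exponent among all controllers. For $Q\ge Q^\star$, admissible explicit VNHCs need time at least of order $R^{3/2}$, whereas order $R^{1/2}$ is possible. By time reversal, Theorem 2(a) also bounds the time needed to bring any state of energy $R$ to rest.

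**Remark 2.** The explicit form of the constraint matters in Theorem 1. Apply the bounded feedback $\tau=\tau_0(x)$ from $x=(-\pi/2,0,\sqrt{\kappa^\star})$, with $p$ large. By (8), $x$ follows a closed orbit of $X$. On each revolution $p^2/2$ increases by $\operatorname{Re}\mathcal IZ(x^\star)>0$, so $E\asymp t^2$. This motion has hip range $Q^\star$ and obeys an implicit holonomic constraint $q_a=F(q_u+\beta(q_a))$.

## V. Proofs of Theorems 1 and 2

We begin with the pumping mechanism behind Theorem 2(b). Define the average of a function $F(x)$ over a level set of $\kappa$ by

$$\langle F\rangle(\kappa)=\frac1{2\pi S}\int_0^{2\pi}\!\!\int_0^{2\pi}\frac F\Lambda\,d\psi\,d\phi.$$

Odd functions have average zero, and so do harmonics of nonzero order.

By Lemma 4, $b(x^\star)=2B\sqrt{\kappa^\star}\,G(x^\star)>0$. We can therefore fix $\delta_0>0$ such that

$$\kappa>0,\qquad\Theta>\pi,\qquad\langle b^2\rangle>0\qquad\text{on }\mathcal X_0:=\{0\le\delta\le2\delta_0\}.$$

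The next lemma gives two feedbacks. Both increase $P$, and they move $\nu$ in opposite directions.

**Lemma 5.** *For each $\bar\tau>0$ there are $\varepsilon_1,c_1,C_1,\nu_1>0$ with the following property. Suppose that $0<\delta(0)\le3\delta_0/2$ and $\bar\nu:=\nu(0)\ge\nu_1$. Let $\sigma\in\{-1,1\}$, and apply*

$$\tau=\varepsilon_1(b+\sigma\eta)$$

*on $[0,1]$. Then $|\tau|\le\bar\tau$, $0<\delta<2\delta_0$ and $|\nu-\bar\nu|\le C_1$ throughout, and*

$$\sigma\big(\nu(1)-\nu(0)\big)\le-c_1,\qquad \frac{c_1}{\bar\nu^2}\le P(1)-P(0)\le\frac{C_1}{\bar\nu^2}.\tag{18}$$

*Proof.* Choose $\varepsilon_1$ so that the torque bound holds on $\mathcal X_0$. There $\dot\nu$ is bounded, by (13). Since $|\dot p|\le3$ and $p\ge\nu$, the ratio $\delta=\nu/p$ changes by a factor $1+O(1/\bar\nu)$. For large $\nu_1$ the motion thus stays in $\{0<\delta<2\delta_0\}$.

We claim that, for any fixed sum $F$ of harmonics of orders $|n|\le2$,

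$$\int_0^1\big(F-\langle F\rangle\big)\,dt=O(1/\bar\nu).\tag{19}$$

By (14), it suffices to find a smooth $U$ on $\mathcal X_0$ with $XU=\delta(F-\langle F\rangle)$. We treat each harmonic separately.

- For $n=\pm1,\pm2$, take $U=\delta\,\mathcal IF/(e^{in\Theta}-1)$ and use (12). Since $\pi<\Theta\le2\pi$, the only zero of the denominator is a simple zero at $\delta=0$.
- For $n=0$, take $U=(\delta/S)\int_0^S s\,F\circ\Phi_s\,ds$ and integrate by parts.

This proves (19).

Under the given feedback, the right sides of (13) and (15) are sums of harmonics of orders $|n|\le2$. Call them $F_1$ and $F_2$. The function $b$ is even and has only harmonics of orders $\pm1$. In particular, $\tau_0b$ and $\delta GV_\phi$ are odd. It follows that

$$\langle F_1\rangle=-2\varepsilon_1\sigma\langle B\eta^2\rangle,\qquad \langle F_2\rangle=\varepsilon_1\langle b^2\rangle.$$

Both $\langle B\eta^2\rangle$ and $\langle b^2\rangle$ have positive minima on $\mathcal X_0$. Moreover, $\dot\nu=F_1$ and $\dot P=F_2/\bar\nu^2+O(\bar\nu^{-3})$. So (19) gives (18) for large $\nu_1$. ∎

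### A. Proof of Theorem 1

**Part (a).** Write $f_q$ and $f_p$ for the partial derivatives of $f$. Since $\dot q_u=p/J-\beta'\dot a$ and $r=1+\beta'f_q$, the set $\Gamma$ is given by

$$a=f,\qquad r\dot a=f_q\,p/J-f_pV_\phi.\tag{20}$$

This set is closed, and $|\dot E|\le\bar\tau\sqrt{10E}$. Motions on $\Gamma$ therefore exist for all time, and Lemma 2 applies to them.

*Step 1: a sign condition.* We claim that $r>0$ on the whole cylinder $\mathbb S^1\times\mathbb R$. There are points where $f_q=0$, and there $r=1$. If the claim fails, the set $\{r>0\}$ has a boundary point, at which $r=0$. By regularity, the right side of the second equation in (20) is nonzero at that point. Approaching it, we obtain states of $\Gamma$ with $p$ bounded and $|\dot a|\to\infty$. Then $K\to\infty$ and $\kappa\to5/4$, contrary to Lemma 2.

Thus $\Gamma$ is a graph over the cylinder. From (20),

$$r\dot q_u=p/J+\beta'f_pV_\phi.\tag{21}$$

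In particular, *no state of $\Gamma$ has $p>0$, $V_\phi=0$ and $\dot q_u<0$.*

*Step 2: an omitted amplitude.* The ratio $u=\dot q_u/p=1/J-2\beta'\eta/\sqrt{\rho D}$ is a function of $x$. On $\{\xi=0,\ \eta>0\}$ it equals

$$u=\frac15\Big(1-4\sqrt{\frac\kappa{5-4\kappa}}\Big).\tag{22}$$

This is decreasing in $\kappa$ and negative for $\kappa>1/4$. By Lemma 3, we can choose $\kappa_1\in(1/4,\kappa^\star)$, as close to $1/4$ as we wish, with $\Theta(\kappa_1)/2\pi$ irrational. We claim that $\kappa\ne\kappa_1$ on $\Gamma_1:=\Gamma\cap\{p\ge p_1\}$ if $p_1$ is large.

At $x_1=(0,0,\sqrt{\kappa_1})$ we have

$$u<0,\qquad V_\phi=0,\qquad XV_\phi=\tfrac35-\tfrac25\sqrt{\kappa_1/\rho}>0.$$

So there is a short arc of the $X$-orbit through $x_1$ on which $u<0$, and at whose ends $V_\phi$ has opposite signs. Every path uniformly close to this arc has a point where $u<0$ and $V_\phi=0$. By Step 1, no motion on $\Gamma$ with $p>0$ traces such a path.

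Suppose that $\Gamma$ contains a sequence of states with $\kappa=\kappa_1$ and $p\to\infty$. Passing to a subsequence, assume $x\to x_\infty$. In the time $s$ defined by $ds=p\,dt$, system (8) reads

$$\frac{dx}{ds}=X+O(p^{-2}),\qquad \frac{dp}{ds}=O(p^{-1}).$$

The motions from these states therefore converge to $\Phi_s(x_\infty)$, uniformly on bounded intervals of $s$. This orbit crosses $\psi=0$ at angles $\phi_0+n\Theta(\kappa_1)$, $n\ge0$, which are dense in $\mathbb S^1$. It thus contains pieces arbitrarily close to the arc above. This contradiction proves the claim.

*Step 3: larger amplitudes are impossible.* Increase $p_1$ so that, by Lemma 2, $\sup_{\Gamma_1}\kappa<1$. Since $\Gamma_1$ is connected, either $\kappa<\kappa_1$ on all of $\Gamma_1$, or $\kappa>\kappa_1$ on all of it. Suppose the latter, and let

$$\Sigma=\Gamma_1\cap\{a=0,\ \dot a>0\}.$$

By (9), $\dot\psi\asymp p$ for large $p$, while $|\dot p|\le3$. Hence $\Sigma$ contains points with arbitrarily large $p$. Also, $\Sigma$ is open and closed in $\Gamma_1\cap\{f=0\}$, because $\eta^2=\kappa>\kappa_1$ on that set.

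On $\Sigma$ we have $\beta'=2/5$, $V_\phi=3\sin q_u$ and, by (22), $\dot q_u\le-cp$. Equation (21) gives

$$-\tfrac65f_p\sin q_u=p/5-r\dot q_u\ge cp\,(1+r).$$

Since $|f_q|=\frac52|r-1|\le\frac52(1+r)$, we conclude that

$$\sin q_u\ne0,\qquad f_p\ne0,\qquad |f_q/f_p|\le C\qquad\text{on }\Sigma.$$

Take a point of $\Sigma$ with $p>p_1+\pi C$. By the implicit function theorem, the zero set of $f$ near it is a graph $p=p(q_u)$, contained in $\Sigma$, with slope at most $C$ in absolute value. The slope bound and the closedness of $\Sigma$ let us continue this graph over a closed $q_u$-interval of length $\pi$, without reaching $p=p_1$. Such an interval contains a zero of $\sin q_u$, a contradiction. Hence $\kappa<\kappa_1$ on $\Gamma_1$.

*Step 4: the rate.* On $\Gamma_1$ we now have $\nu\asymp p\asymp P$, after increasing $p_1$ if necessary. By (16), $|\frac d{dt}P^3|\le C$ there. Applying Steps 1–3 to the reflected constraint $-f(-q_u,-p_u)$ gives the same conclusions for large negative $p$.

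Integrating from the last time at which $|p|\le p_1$, or from time zero if there is none, we get

$$|p(t)|^3\le C\big(1+|p(0)|^3+t\big).$$

On $\Gamma$ we have $p^2/10\le E\le C(1+p^2)$, because $\rho>1$ outside a compact subset. This proves the energy bound. Finally, $\sin^2(f/2)\le\kappa<\kappa_1$ for large $|p|$. Letting $\kappa_1\to1/4$ proves the bound $\pi/3$.

**Part (b).** Let $f$ be the right side of (17). It is $O(\varepsilon/(1+p^2))$, and so are its derivatives up to order two. Thus $|f|\le Q$ and $r>1/2$ for small $\varepsilon$.

By (3) and (21), the constrained vector field on the cylinder and its Jacobian are $O(1+|p|)$, uniformly in small $\varepsilon$. Differentiating $a=f$ twice shows that $\dot a$ and $\ddot a$ are $O(\varepsilon)$. So is $p^2\sin a$. By (5), $\tau_f=-\frac15\sin\phi+O(\varepsilon)$, and the constraint is admissible for small $\varepsilon$.

Let $W=p^2/2+15(1-\cos\phi)$. Since $Jz=15-ia+O(a^2)$,

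$$\dot W=\frac pJ\operatorname{Im}\big[e^{i\phi}(15-Jz)\big]=\frac pJ\big(a\cos\phi+O(a^2)\big).$$

Now $|\cos\phi-\cos q_u|\le|a|\le\varepsilon|\cos q_u|$. Therefore

$$\dot W=\frac\varepsilon5\,\big(1+O(\varepsilon)\big)\,\frac{p^2\cos^2\phi}{(1+p^2)^{3/2}}\ge0.$$

Because $\dot\phi=p/J$, a motion contained in $\{p\cos\phi=0\}$ has $p\equiv0$. It is then one of the equilibria $(q_u,p)=(0,0)$ and $(\pi,0)$. By LaSalle's invariance principle, any motion with $W$ bounded converges to one of these. Convergence to $(0,0)$ forces $W\equiv0$. At $(\pi,0)$ the Jacobian has determinant $-3/5$, so this point is a saddle, and exactly two nonconstant orbits converge to it.

On every other motion, $W\to\infty$. For large $W$ we have $W\asymp E\asymp p^2$ and $\frac d{dt}W^{3/2}\asymp\cos^2\phi$. By (F), $W^{3/2}\asymp t$. ∎

### B. Proof of Theorem 2

Put $\Delta=(\kappa^\star-\sin^2(Q/2))_+<1$. For $Q<Q^\star$,

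$$\Delta=\sin\frac{Q^\star-Q}2\,\sin\frac{Q^\star+Q}2.$$

Hence $\Delta\asymp(Q^\star-Q)_+$ with absolute constants, and it suffices to prove both bounds with $\Delta$ in place of $(Q^\star-Q)_+$.

**Part (a).** From $|\dot E|\le\bar\tau\sqrt{10E}$ we get $T\ge cR^{1/2}$. This settles the case $\Delta R^{1/2}\le L$ for any fixed $L$. Assume now that $\Delta R^{1/2}>L$, where $L$ is large in terms of $\bar\tau$. Then $R>L^2$, and any admissible motion from rest to energy $R$ lasts at least one unit of time.

Such a motion contains an interval $[t_1,t_2]$ with $E(t_1)=R/20$, $E(t_2)=R$, and $R/20\le E\le R$ in between. There $K\asymp R$, and Lemma 2 gives

$$\delta\ge\Delta-CR^{-1/2}\ge\Delta/2.$$

In particular $\kappa<1$, so $2K\le p^2\le10K$. By reflection we may assume $p>0$. Then $\nu\ge c\Delta R^{1/2}\ge1$ on the interval, and

$$p(t_2)-p(t_1)\ge\sqrt{2(R-6)}-\sqrt{R/2}\ge R^{1/2}/2.$$

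By (16), $P$ increases by at least $R^{1/2}/4$, at a rate of at most $C/(\Delta^2R)$. Thus $t_2-t_1\ge c\Delta^2R^{3/2}$. Together with $T\ge cR^{1/2}$, this proves (a).

**Part (b).** We construct the motion in three stages. The first two depend only on $\bar\tau$ and $Q_0$.

*Stage 1: reaching a fast rotation.* Choose $\varepsilon$ as in Theorem 1(b), for the hip range $Q_0$. The linearization of (5) at rest is

$$\dot\phi=p/5,\qquad \dot p=-3\phi+a/5,\qquad \ddot a=5\tau+(\text{terms linear in }\phi,a),$$

which is controllable. A smooth system with a controllable linearization at an equilibrium can reach all nearby states in unit time, with arbitrarily small input and excursion [15, Theorem 3.8]. We can therefore steer admissibly from rest to a point on the constraint manifold of (17) that lies on none of the exceptional orbits. Following the constraint from there reaches each energy $R\ge1$ by time $CR^{3/2}$.

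This proves (b) when $\Delta>\delta_0/2$. From now on, assume $\Delta\le\delta_0/2$ and, by reflection, $p\to+\infty$.

*Stage 2: exciting the legs.* We show that one can reach a state with $\delta=\delta_0$ and $p$ as large as desired.

Leave the constraint at a time when $q_u=0$ and $p=\bar p$ is large. Then $a\asymp\bar p^{-2}$ and $\dot a=O(1/\bar p)$, so $\kappa\asymp\bar p^{-4}$. Suppose that $|\tau|\le\bar\tau$ and $\delta\ge\delta_0$ for a further time $t\le\bar p^{3/2}$. Until $|p-\bar p|$ first equals one, (16) gives

$$|p-\bar p|=O(\bar p^{-1}+t\bar p^{-2})=o(1).$$

Hence $|p-\bar p|<1$ throughout that time.

At $\kappa=0$ we have $|\tau_0|\le1/5<\bar\tau$. So we can fix small $\kappa_0\in(0,\kappa^\star-\delta_0)$ and $\varepsilon_2\in(0,\bar\tau)$ such that $|\tau_0+\varepsilon_2\eta|\le\bar\tau$ for $\kappa\le\kappa_0$. First apply $\tau=\tau_0+\varepsilon_2\eta$. By (9),

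$$\frac d{dt}\log\kappa=\frac{2\varepsilon_2B\cos^2\psi}p,\qquad \dot\psi\asymp\bar p.$$

By (F), $\kappa$ reaches $\kappa_0$ in time $O(\bar p\log\bar p)$.

Next apply $\tau=\varepsilon_2\eta$ until $\delta=\delta_0$. During this phase,

$$\dot E=\frac{2\varepsilon_2\,p\,\kappa\cos^2\psi}{\sqrt{\rho D}}\ge0,\qquad E=\frac{\bar p^2}{2(5-4\kappa)}+O(\bar p).$$

These relations give $\kappa\ge\kappa_0-O(1/\bar p)\ge\kappa_0/2$, so again $\dot\psi\asymp\bar p$. By (F), $E$ gains at least $c\bar p$ in each unit of time. Since $E=O(\bar p^2)$, the phase ends in time $O(\bar p)$.

For large $\bar p$, the two phases together take less than $\bar p^{3/2}$, as the estimate on $p$ required. They are admissible because $\xi^2\le\kappa\le\kappa^\star-\delta_0\le\sin^2(Q/2)$.

*Stage 3: pumping near the resonance.* Reset time so that $\delta(0)=\delta_0$, and put $p_0=p(0)$. Increase $\nu_1$ in Lemma 5 so that $\nu_1\ge C_1+1$, $C_1/\nu_1^2\le c_1$, and $|P-p|\le1$ whenever $\nu\ge\nu_1-C_1$. Define

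$$N=\nu-\Delta\cdot P.$$

At each integer time $n$, choose $\sigma=1$ if $N(n)\ge N(0)$, and $\sigma=-1$ otherwise. Apply the feedback of Lemma 5 on $[n,n+1]$.

We check by induction that the lemma applies at every step. It applies at the first step if $\delta_0p_0\ge\nu_1$. Whenever it applies, it gives

$$P(n+1)>P(n),\qquad -2C_1\le\sigma\big(N(n+1)-N(n)\big)\le0.$$

So, up to the end of the current step, $P\ge P(0)$ and $|N-N(0)|\le2C_1$ at all integer times. Within a step, $p$ and $\nu$ change by $O(1)$. Consequently, at all times so far,

$$\nu-\Delta\cdot p=(\delta_0-\Delta)\,p_0+O(1),\qquad p\ge p_0-O(1),\tag{23}$$

with error terms independent of $p_0$, $\Delta$ and $n$. Recall that $\delta_0-\Delta\ge\delta_0/2$ and $\delta=\nu/p$. If $p_0$ is large enough, independently of $\Delta$, then (23) implies

$$\nu\ge\nu_1,\qquad \Delta<\delta\le3\delta_0/2.$$

The lemma therefore applies to the next step. The motion is admissible because $\xi^2\le\kappa<\kappa^\star-\Delta\le\sin^2(Q/2)$.

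Fix one such $p_0$, so that Stages 1 and 2 take a fixed time. By (23), $\nu\le C(1+\Delta\cdot P)$. As long as $P\le\sqrt{10R}+1$, each step thus increases $P$ by at least $c/(1+\Delta R^{1/2})^2$. Once $P$ exceeds that value, $E\ge p^2/10\ge R$. The number of steps needed is at most

$$CR^{1/2}\big(1+\Delta R^{1/2}\big)^2\le2C\big(R^{1/2}+\Delta^2R^{3/2}\big).$$

This proves (b). ∎

## VI. Conclusion

For the frictionless equal-link acrobot with hip range below $\pi$, the growth rate $t^{1/2}$ of the constraint in [1] can be raised to $t^{2/3}$, using barely more torque than it takes to hold the legs straight. No regular constraint $q_a=f(q_u,p_u)$ does better with bounded torque. Faster growth requires both a hip range of at least $Q^\star$ and a controller outside that class. With both, and a torque bound above $mgl/5$, the rate $t^2$ allowed by the power balance is attained.

We have not determined the best constants, and our constructions from rest do not cover torque bounds at or below $mgl/5$. Friction and unequal links, both present in the experiments of [1], also lie outside our analysis.
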